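# A Logarithmic-Cost Reduction from Pufferfish Privacy to Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pufferfish framework lets a data curator defend only against attackers whose beliefs lie in a chosen class. One hopes that such attackers are much cheaper to defend against than an attacker who knows every record but one. We show that, for statistical tasks, the saving is at most logarithmic once the attackers have slight knowledge about individuals.

Fix any model of i.i.d. data, and consider attackers who believe the model and hold an unreliable hint about each record. If a mechanism on $n$ records satisfies $\epsilon$-Pufferfish privacy against them, then a $(1,\delta)$-differentially private mechanism reproduces its output distribution, up to small error, from $O(n\log(n/\delta))$ records. This holds for every fixed $\epsilon$ and every fixed positive reliability of the hints. The bound is tight for $e^{-n}\le\delta\le1/n$. The same upper bound holds for attackers who may believe in any i.i.d. population and know a fixed fraction of the records, however small. We also obtain pure differential privacy, at a cost logarithmic in the size of the tuple domain. The proof rests on a new comparison inequality between subsampling and side information.

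**Keywords:** Pufferfish, differential privacy, sample complexity, subsampling

## 1. INTRODUCTION

A common objection to differential privacy [11] is that its attacker is unrealistic. Real attackers know something about the population and a little about particular people. If they remain uncertain about most records, this uncertainty ought to be able to stand in for added noise. Several privacy definitions have been built on that idea [4, 5, 10].

The Pufferfish framework of Kifer and Machanavajjhala [19] makes the choice of attackers explicit. Their Example 3.2 describes attackers who know only the population. Their Example 3.3 describes attackers with arbitrary independent beliefs about individuals, and their Theorem 6.1 shows that this choice gives differential privacy. They also point to choices in between, such as attackers with information on only $k$ people.

The intermediate definitions admit mechanisms that are far from differentially private. Some are deterministic, and two of them together may reveal a record. This does not tell us whether the additional mechanisms are useful. A curator needs to know how much less data it takes to solve a problem against a realistic attacker.

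We show that for two natural intermediate classes the saving is at most a logarithmic factor. The statement holds for every mechanism and every task. For one of the classes it also holds for every model of the population, so the domain expert may assume whatever she likes about the distribution of a record.

Our contributions are:

- A simulation theorem. Subsampling at an inverse logarithmic rate, followed by a small correction, turns these Pufferfish mechanisms into differentially private ones (Theorem 3.1).
- A comparison inequality for arbitrary nonnegative functions on product spaces, which bounds the effect of a random pool of candidate records by the effect of random side information (Theorem 5.1).
- A semantic consequence. Privacy against weak attackers implies privacy against an attacker who has narrowed *every* record down to $O(\log n)$ random candidates (Theorem 6.1).
- A matching lower bound, and an example in which weakening the hypotheses makes the gap unbounded (Theorems 8.1 and 8.2).

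Section 2 fixes notation, Section 3 states the simulation theorem, and Section 4 discusses related work. Sections 5, 6 and 7 give the three stages of the argument. Section 8 gives the lower bounds. The remaining proofs are in the appendix.

## 2. NOTATION AND TERMINOLOGY

Records take values in a finite domain $\mathcal T$. A mechanism $\mathfrak M$ is a randomized map from $\mathcal T^n$ to a finite set. We write $[t]$ for the point mass at $t\in\mathcal T$. For an output $\omega$, let $F_\omega(x)=P(\mathfrak M(x)=\omega)$. We extend any function $F$ on $\mathcal T^n$ to tuples of nonnegative measures by
$$F(\mu_1,\dots,\mu_n)=\sum_x F(x)\prod_i\mu_i(x_i).$$
For such a tuple $\mu$, the tuple $\mu^{i\leftarrow\nu}$ has $\nu$ in place of $\mu_i$. We write $i\leftarrow t$ for $i\leftarrow[t]$. We write $S\leftarrow x$ when $[x_j]$ is substituted at every $j\in S$.

Throughout, the potential secrets are the statements "record $i$ has value $t$". The discriminative pairs compare two values of the same record. For a set $\mathbb D$ of product distributions, Definition 3.1 of [19] then takes the following form.

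**Definition 2.1.** $\mathfrak M$ satisfies *$\epsilon$-Pufferfish privacy for $\mathbb D$* if
$$F_\omega(\theta^{i\leftarrow t})\le e^\epsilon F_\omega(\theta^{i\leftarrow t'})\tag{1}$$
for all $\theta=(\theta_1,\dots,\theta_n)\in\mathbb D$, all $\omega$ and $i$, and all $t,t'$ in the support of $\theta_i$.

By averaging, (1) remains true when $t$ and $t'$ are replaced by distributions on that support.

A mechanism is *$(\epsilon',\delta)$-differentially private* if $P(\mathfrak M(D)\in E)\le e^{\epsilon'}P(\mathfrak M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in the value of one record. The case $\delta=0$ is called *pure*. A pure $\epsilon$-differentially private mechanism satisfies (1) for every product distribution.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$ unless we say otherwise.

| Symbol | Meaning |
|---|---|
| $f,\ \mathcal F$ | A population (a distribution on $\mathcal T$), and a model (a set of populations) |
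| $\epsilon$ | The Pufferfish parameter |
| $\epsilon',\ \delta$ | The differential privacy parameters |
| $\beta$ | The simulation error, in total variation |
| $Y$ | An $n\times L$ array of records |
| $\hat f=(\hat f_1,\dots,\hat f_n)$ | The empirical distributions of the rows of $Y$ |
| $U_\omega(Y)=F_\omega(\hat f)$ | The probability of $\omega$ when $\mathfrak M$ is run on one random record from each row |

**Table 1: Notation**

## 3. THE SIMULATION THEOREM

We consider two families of evolution scenarios.

**Example 3.1 (Unreliable hints).** Let $\mathcal F$ be any model and let $0<\eta<1$. The attacker knows the population $f\in\mathcal F$ and owns an auxiliary file $z_1,\dots,z_n$. Independently for each $i$, the entry $z_i$ is a copy of record $i$ with probability $\eta$ and is otherwise an unrelated draw from $f$. He does not know which entries are copies. By Bayes' rule, his belief is the product distribution with
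$$\theta_i=(1-\eta)f+\eta[z_i].$$
Let $\mathbb D_{\rm hint}(\mathcal F,\eta)$ consist of these distributions, for all $f\in\mathcal F$ and all $z_1,\dots,z_n$ in the support of $f$.

**Example 3.2 (A few known records).** Let $\mathbb D_{\rm known}(k)$ consist of the product distributions in which at most $k$ records are fixed and the others are i.i.d. from an arbitrary population.

Fix $\beta\in(0,1/2]$. From here through Section 7, our results about $\mathfrak M$ assume one of the following hypotheses. Each defines a number $u\ge1$ that measures the attacker's uncertainty.

- **(H)** $\mathfrak M$ satisfies $\epsilon$-Pufferfish privacy for $\mathbb D_{\rm hint}(\mathcal F,\eta)$. Set $u=\eta^{-3}$.
- **(K)** $\mathfrak M$ satisfies $\epsilon$-Pufferfish privacy for $\mathbb D_{\rm known}(k)$, where $2\ln(n/\beta)+4\epsilon+11\le k<n$. Set $u=n/k$, and let $\mathcal F$ be the set of all populations.

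A mechanism $\mathfrak M^*$ on $N$ records *$\beta$-simulates* $\mathfrak M$ if the following holds for every $f\in\mathcal F$. The output of $\mathfrak M^*$ on $N$ i.i.d. draws from $f$ is within total variation distance $\beta$ of the output of $\mathfrak M$ on $n$ such draws. The mechanism $\mathfrak M^*$ is not told $f$.

**Theorem 3.1.** *Assume (H) or (K), and let $\epsilon'\in(0,1]$ and $\delta\in(0,1/2]$. Then $\mathfrak M$ is $\beta$-simulated on $nL$ records by each of the following.*

*(a) An $(\epsilon',\delta)$-differentially private mechanism with*
$$L=O\Big(u\log\frac{nu}{\beta}+\frac1{\epsilon'}\log\frac1{\beta\delta\epsilon'}\Big).$$

*(b) A pure $\epsilon'$-differentially private mechanism with*
$$L=O\Big(u\log\frac{nu|\mathcal T|}{\beta}+\frac u{\epsilon'}\Big).$$

*(c) A pure $\epsilon'$-differentially private mechanism with the bound of (a), where $\log(1/\delta)$ is replaced by $n\log(2u)$.*

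*Under (H), parts (b) and (c) require the populations in $\mathcal F$ to have full support.*

The proof is in Appendix E. The privacy of $\mathfrak M^*$ holds on all datasets, whether or not the model is correct.

### 3.1 Consequences for Utility and Composition

A *statistical task* assigns to each $f\in\mathcal F$ a set of acceptable outputs. Estimation, testing and learning are examples. Simulation lowers the success probability of every task by at most $\beta$, so Theorem 3.1 gives the following.

**Corollary 3.1.** *Fix $\epsilon>0$ and either $\eta$ or $k/n$, and assume (H) or (K) with $\beta=0.01$. Suppose $\mathfrak M$ solves a task with probability $0.9$. Then the task is solvable with probability $0.89$ under $(\epsilon,\delta)$-differential privacy from $O(n\log(n/\delta))$ records. Under the support condition of Theorem 3.1, it is also solvable under pure $\epsilon$-differential privacy from $O(n\log(n|\mathcal T|))$ records. The constants depend on the fixed parameters.*

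Every sample complexity lower bound for differential privacy therefore applies, up to a logarithm, against an attacker who knows one percent of the records. It also applies against an attacker whose hints are genuine one percent of the time.

**Corollary 3.2.** *Let $h$ mechanisms satisfy the same hypothesis, (H) or (K). They can each be $\beta$-simulated on one common dataset of $nL$ records, so that the joint release is $(\epsilon',\delta)$-differentially private, with*
$$L=O\Big(u\log\frac{nu}\beta+\frac{\sqrt{h\log(1/\delta)}}{\epsilon'}\log\frac{h}{\beta\delta\epsilon'}\Big).$$

**Proof.** Apply Theorem 3.1(a) with parameters $\epsilon_0=\epsilon'/\sqrt{8h\ln(2/\delta)}$ and $\delta/(2h)$. By the advanced composition theorem [12, Theorem 3.20], the joint release has parameters $\epsilon_0\sqrt{2h\ln(2/\delta)}+h\epsilon_0(e^{\epsilon_0}-1)\le\epsilon'$ and $\delta$. □

### 3.2 Example: Privacy without Composition

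Let $\mathcal T=\{0,1\}$ and $\mathcal F=\{f:1/4\le f(1)\le3/4\}$. Under any prior in $\mathbb D_{\rm hint}(\mathcal F,\eta)$, each record has bias at most $(1+\eta)/2$. The parity of all records therefore satisfies Pufferfish privacy with an exponentially small $\epsilon$. So does the parity of all records but the first. Together the two parities reveal the first record. Thus Theorem 3.1 applies to definitions that do not compose at all.

## 4. RELATED WORK

### 4.1 Relation to Other Reductions to Differential Privacy

Theorem 6.1 of [19] obtains differential privacy from Pufferfish privacy for all independent priors. Its proof uses priors that fix all records but one. Such priors are absent from the classes studied here.

The closest result in spirit is due to Blanc, Pires and Pitassi [6], who build on the stability equivalences of Bun et al. [9]. They show that any privacy measure obeying four axioms can be converted to differential privacy for statistical tasks. Their sample size is polynomial, and about $n^2$ for the usual composition exponent. One of their axioms is strong composition, which the example in Section 3.2 violates. Theorem 3.1 assumes nothing about composition and has nearly linear cost.

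Bai et al. [2] show that linearly composing Pufferfish mechanisms must obey inequalities like those of differential privacy. Following Song, Wang and Chaudhuri [25], they also translate differentially private mechanisms into Pufferfish mechanisms. Our translation goes the other way.

Subsampling amplifies differential privacy [3], and it also amplifies distributional notions of privacy [8]. It produces differential privacy from safe $k$-anonymization [20] and from crowd-blending privacy [14]. These last two hypotheses constrain the mechanism on each dataset, whereas (1) constrains only averages over datasets. Work on limited attackers [4, 5, 10] shows that particular exact releases are private, often with an additive slack in (1). Our theorem concerns the original definition, which has no slack. Theorem 8.2 shows that the distinction matters.

### 4.2 Sources of the Techniques

Lemma 6.1(c) below is a *spread* or *globalness* condition, as used for sunflowers [1] and global hypercontractivity [17, 18]. The planted experiment of Section 6 resembles the one in the proof of the spread lemma in [23], and also the supersample of [26]. From [17, 18] we take the plan of replacing one coordinate at a time while paying for rare large values with restrictions of the function. Tensorized comparison with an erasure channel appears in [24].

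The new ingredient is an inequality for the *expected norm* of a vector, with leading constant exactly one. Ordinary moment bounds are unsuitable here, because $U_\omega(Y)$ need not concentrate around its mean.

The mechanisms in Section 7 adapt familiar tools. These are the exponential mechanism [22], Lipschitz extension of output probabilities [7], and stabilization by deleting records [13, 15, 21]. Theorem 8.1 uses a packing argument [16].

## 5. A COMPARISON INEQUALITY

Fix a real number $r\ge2$. We write $\|\cdot\|$ for the $\ell_r$ norm and $(x,y)$ for the concatenation of vectors. Let $\rho$ be a random variable taking finitely many values in $[0,1]$. Let $m$ be an integer with
$$m\,E\rho^2\ge4000.$$

The first lemma compares an average of $m$ random vectors with one damped copy. The damped copy accounts for small fluctuations, and an appended copy accounts for large ones.

**Lemma 5.1.** *Let $x$ be a nonnegative vector. Let $A_1,\dots,A_m$ be i.i.d., finitely supported, nonnegative random vectors of the same dimension, independent of $\rho$. Put $\xi_j=A_j-EA_j$. Then*
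$$E\Big\|x+\frac1m\sum_{j=1}^m\xi_j\Big\|\le E\big\|(x+\rho\xi_1,\ 24rA_2)\big\|.$$

The proof is in Appendix A. The inequality loses no factor, so it can be applied any number of times.

A *list* is a finite sequence of nonnegative measures on $\mathcal T$. Given lists $\mathbf a=(\mathbf a_1,\dots,\mathbf a_n)$, let $F[\mathbf a]$ be the vector of all values $F(\mu_1,\dots,\mu_n)$ with $\mu_i$ an entry of $\mathbf a_i$.

Fix a population $f$. Let the entries of $Y$, and further variables $Z_i$ and $W_{ib}$, be drawn from $f$. Let $\rho_1,\dots,\rho_n$ be copies of $\rho$. All of these variables are independent. Define the random prior $g=(g_1,\dots,g_n)$ by
$$g_i=(1-\rho_i)f+\rho_i[Z_i].$$

**Theorem 5.1.** *Let $L=mB$ for a positive integer $B$, and let $\gamma\ge24r/B$. Let $F:\mathcal T^n\to[0,\infty)$, let $I\subseteq\{1,\dots,n\}$, and let $\mathbf e_1,\dots,\mathbf e_n$ be fixed lists. For $i\in I$ put*
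$$\mathbf a_i=(\hat f_i,\ \mathbf e_i),\qquad \mathbf b_i=(g_i,\ \gamma[W_{i1}],\dots,\gamma[W_{iB}],\ \mathbf e_i).$$
*For $i\notin I$ put $\mathbf a_i=\mathbf b_i=\mathbf e_i$. Then*
$$E\|F[\mathbf a]\|\le E\|F[\mathbf b]\|.$$

The proof is in Appendix B. The theorem makes no privacy assumption. Its left side describes a subsampled mechanism, and its right side describes an attacker with side information.

## 6. ATTACKERS WHO HOLD A LINE-UP

We now choose the parameters for the two hypotheses.

- Under (H), let $\mathcal T_f$ be the support of $f$, let $\Lambda=e^{3\epsilon}/\eta$, and let $\rho=\eta$. Call every realization of $g$ *admissible*.
- Under (K), let $\mathcal T_f=\mathcal T$, let $\Lambda=e^{2\epsilon+3}$, and let $\rho$ be Bernoulli with mean $k/(2e\Lambda n)$. Call $g$ *admissible* if fewer than $k$ of the $\rho_i$ equal 1.

Under (K) we also let $\mathfrak M$ begin by randomly permuting its input. This preserves (1), because $\mathbb D_{\rm known}(k)$ is invariant under permutations. It does not change the output distribution on i.i.d. data, and it makes each $F_\omega$ symmetric.

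**Lemma 6.1.** *Let $f\in\mathcal F$, let $g$ be admissible, and let $F=F_\omega$. For all $i$ and $S$, and all values $t,t',x_j\in\mathcal T_f$:*

*(a) $F(g^{i\leftarrow t})\le e^\epsilon F(g^{i\leftarrow t'})$;*

*(b) $F(g^{i\leftarrow t,\,S\leftarrow x})\le\Lambda^{|S|}F(g^{i\leftarrow t})$ if $i\notin S$;*

*(c) $F(g^{S\leftarrow x})\le\Lambda^{|S|}F(g)$.*

The proof is in Appendix C. There is no restriction on the size of $S$.

Set $m=\lceil4000/E\rho^2\rceil$ and $\gamma=1/(2\Lambda)$. For an integer $d\ge0$, call $L$ *$d$-large* if $m$ divides $L$ and
$$L/m\ge48\Lambda r,\qquad\text{where } r=\log_2\frac{8n^2(L+d)}\beta.\tag{2}$$
Under either hypothesis, $m\Lambda=O(u)$. Hence every multiple of $m$ above a threshold of size $O(u\log(nu(1+d)/\beta))$ is $d$-large.

Consider the following experiment. Draw $Y$ i.i.d. from $f$, choose an independent uniform column $J_i$ in each row $i$, and release $\omega=\mathfrak M(Y_{1J_1},\dots,Y_{nJ_n})$. An attacker who sees $Y$ has a line-up of $L$ candidates for each record. He lacks at most $\log_2L$ bits about each record, however large $\mathcal T$ is. He can therefore know far more than the attackers in (H) and (K).

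**Theorem 6.1.** *Let $f\in\mathcal F$ and let $L$ be $0$-large. With probability at least $1-\beta/2$ over $(Y,\omega)$,*
$$P(J_i=j\mid Y,\omega)\le\frac{4e^\epsilon}L\qquad\text{for all } i,j.\tag{3}$$

For pure differential privacy we must also control records outside the line-up. Define
$$V_\omega(Y)=\max_{S,\ x\in\mathcal T^S}\ \gamma^{|S|}F_\omega(\hat f^{S\leftarrow x}).$$
The choice $S=\emptyset$ shows that $V_\omega\ge U_\omega$.

**Theorem 6.2.** *Let $f\in\mathcal F$ satisfy $\mathcal T_f=\mathcal T$, and let $L$ be $|\mathcal T|$-large. Then $E\sum_\omega V_\omega(Y)\le1+\beta$.*

Both theorems are proved in Appendix D.

## 7. THE SIMULATING MECHANISMS

Each simulating mechanism arranges its input as an array $Y$. Releasing $\omega$ with probability $U_\omega(Y)$ would simulate $\mathfrak M$ exactly, but it need not be differentially private. We therefore alter these probabilities slightly.

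For Theorem 3.1(b), the mechanism releases $\omega$ with probability proportional to $V_\omega(Y)$.

For parts (a) and (c) we use weights below $U_\omega$. For a set $R$ of cells of the array, let $U_\omega(Y\setminus R)$ be the probability, given $Y$, that the output is $\omega$ and no chosen cell $(i,J_i)$ lies in $R$. For $\alpha>0$ and an integer $T\ge1/\alpha$, define
$$Q_\omega(Y)=\max_{0\le j\le T}\ e^{-\alpha(T-j)}\min_{|R|\le j}\ e^{\alpha|R|}\,U_\omega(Y\setminus R).$$

**Lemma 7.1.** *The following hold for every $Y$ and $\omega$.*

*(a) $Q_\omega(Y)\le U_\omega(Y)$.*

*(b) If $Y'$ differs from $Y$ in one cell, then $Q_\omega(Y)\le e^{2\alpha}Q_\omega(Y')+e^{-\alpha T}U_\omega(Y)$.*

*(c) If $L\ge8e^\epsilon T$ and $(Y,\omega)$ satisfies (3), then $Q_\omega(Y)=U_\omega(Y)$.*

The proof is in Appendix E. The mechanism releases $\omega$ with probability proportional to $Q_\omega(Y)+\frac\beta2\nu_\omega$, where $\nu$ is a fixed distribution on outputs.

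## 8. LIMITS OF SIMULATION

### 8.1 The Logarithmic Cost Is Necessary

**Theorem 8.1.** *Let $\epsilon,\epsilon'\in(0,1]$ and $0<\eta\le1/4$, and let $n$ be sufficiently large in terms of $\epsilon$. There are a model $\mathcal F$ of full-support populations and a task with the following properties.*

- *Some mechanism on $n$ records satisfies (H) and solves the task with probability at least $0.9$.*
- *For $0\le\delta\le\epsilon'/16$, every $(\epsilon',\delta)$-differentially private mechanism that solves the task with probability at least $2/3$ needs*
$$\Omega\Big(\frac n{\epsilon'}\min\Big\{n,\ \log\frac{\epsilon'}\delta\Big\}\Big)$$
*records.*

The proof is in Appendix F. For fixed $\epsilon$, $\eta$ and small fixed $\beta$, this matches Theorem 3.1(a) up to a constant factor whenever $e^{-n}\le\delta\le\epsilon'^2/n$. For fixed $\epsilon'$ and $\delta=0$, it matches part (c). In particular, some dependence on $|\mathcal T|$ in part (b) is unavoidable.

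### 8.2 Weaker Hypotheses Give Unbounded Gaps

Let $\mathcal T=\mathbb F_2^d$. For $a\ne0$, let $f_a$ be uniform on $\{t:a\cdot t=1\}$, and let $\mathcal F=\{f_a:a\neq0\}$. The task is to output some $t$ with $a\cdot t=1$.

**Theorem 8.2.** *Let $n\ge3$ be odd and let $d\ge20$. The sum of $n$ records always solves this task. It satisfies $0$-Pufferfish privacy against attackers who know $f_a$ and at most $n-2$ records. Under every prior in $\mathbb D_{\rm hint}(\mathcal F,\eta)$, its output distributions given two values of a record are within total variation distance $\eta^{n-1}$.*

*Every $(1,\delta)$-differentially private mechanism that solves the task with probability at least $2/3$ needs at least $\min\{d/2,\ 1/(6\delta)\}$ records.*

The proof is in Appendix G. Since $d$ and $1/\delta$ can grow while $n$ stays fixed, three weakenings of Theorem 3.1 are ruled out. We cannot take $\eta=0$ in (H), allow an additive slack of $\eta^{n-1}$ in (H), or restrict the populations in (K) to an arbitrary model.

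## 9. CONCLUSIONS

Under the original Pufferfish definition, unreliable hints or a small fraction of known records already impose the sample complexity of differential privacy, up to a logarithmic factor. A curator who pays this factor keeps the statistical behavior of her mechanism. She also gains composition, and privacy that no longer depends on her model.

The reduction is information-theoretic, and the simulating mechanisms may take exponential time. We have not shown that the dependence on $\eta$, $n/k$ or $|\mathcal T|$ is optimal, and our matching lower bound concerns (H) only. The results bound the utility gained from an attacker's uncertainty. They do not affect the other purpose of Pufferfish, which is to demand additional protection when records are correlated.

# APPENDIX

## A. PROOF OF LEMMA 5.1

Write $A,\xi$ for generic copies of $A_j,\xi_j$, and use a bar for an average over $m$ copies. In this proof, $k$ and $l$ index vector components.

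If $x=0$, the left side is at most $2E\|A\|$ and the claim is clear. Otherwise, scale so that $\|x\|=1$. Define
$$\phi(y)=\|x+y\|-1-\sum_kx_k^{r-1}y_k,\qquad G=E\|(x,24rA)\|-1.$$
The function $\phi$ is convex and nonnegative. The triangle inequality and Hölder's inequality give $\phi(y)\le2\|y\|$.

The left side of the lemma equals $1+E\phi(\bar\xi)$. Dropping the appended vector shows that the right side is at least $1+E\phi(\rho\xi)$. Jensen's inequality in $(\rho,A_1)$ shows that it is also at least $1+G$. It therefore suffices to prove
$$E\phi(\bar\xi)\le\tfrac14E\phi(\rho\xi)+\tfrac34G.\tag{4}$$

Split $A=A'+A''$, where $A'_k=A_k$ if $A_k\le x_k/(4r)$ and $A'_k=0$ otherwise. Let $\xi'=A'-EA'$ and $\xi''=A''-EA''$.

**Step 1: small components.** Call $y$ *small* if $|y_k|\le x_k/(2r)$ for all $k$. On the support of $x$, put $v_k=y_k/x_k$. Define the quadratic form
$$q(y)=\frac{r-1}2\sum_{k,l}x_k^rx_l^r(v_k-v_l)^2.$$
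For small $y$ and $s\in[0,1]$, differentiating $h(s)=\|x+sy\|$ twice gives
$$h''(s)=\frac{r-1}2\sum_{k,l}x_k^rx_l^r(v_k-v_l)^2\cdot\frac{\big((1+sv_k)(1+sv_l)\big)^{r-2}}{h(s)^{2r-1}}.$$
The numbers $1+sv_k$ and $h(s)$ lie in $[1-\frac1{2r},1+\frac1{2r}]$. Their logarithms thus have absolute value at most $2/(3r)$. Hence the last fraction lies in $[e^{-8/3},e^{8/3}]\subset[1/15,15]$. Since $\phi(y)=\int_0^1(1-s)h''(s)\,ds$, we obtain
$$q(y)/30\le\phi(y)\le8q(y).$$

The vectors $2\bar\xi'$ and $\rho\xi'/2$ are always small. Independence and centering give $Eq(\bar\xi')=Eq(\xi')/m$. Therefore
$$E\phi(2\bar\xi')\le\frac{32}mEq(\xi')\le\frac{E\rho^2}{120}Eq(\xi')\le E\phi(\rho\xi'/2).\tag{5}$$

**Step 2: large components.** Let $y=cA''$ with $|c|\le4$, and put $s=24r\|A''\|$. We claim that
$$\phi(y)\le(1+s^r)^{1/r}-1.\tag{6}$$
If $s\ge2$, then $\phi(y)\le8\|A''\|\le s/2\le s-1$, which proves (6).

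Suppose $s<2$. Applying $b-1\le(b^r-1)/r$ to $b=\|x+y\|$ gives
$$\phi(y)\le\frac1r\sum_k\big(|x_k+y_k|^r-x_k^r-rx_k^{r-1}y_k\big).$$
A summand vanishes if $A''_k=0$. Otherwise $x_k<4rA''_k$, and the summand is at most $2(x_k+|y_k|)^r\le2(6rA''_k)^r$. Consequently
$$\phi(y)\le\frac2r\Big(\frac s4\Big)^r\le\frac1{2r}\Big(\frac s2\Big)^r\le\frac1r\ln(1+s^r)\le(1+s^r)^{1/r}-1.$$
This proves (6).

Since $\|A''\|\le\|A\|$, (6) gives $E\phi(cA'')\le G$ for $|c|\le4$. For $|c|\le2$, convexity and Jensen's inequality then give
$$E\phi(c\xi'')\le\tfrac12E\phi(2cA'')+\tfrac12\phi(-2c\,EA'')\le G.$$
In particular, $E\phi(2\bar\xi'')\le E\phi(2\xi'')\le G$. Conditioning on $\rho$ also gives $E\phi(-\rho\xi'')\le G$.

**Step 3: combining the bounds.** Note that $\rho\xi'/2=\frac12\rho\xi+\frac12(-\rho\xi'')$. By convexity, (5) and Step 2,
$$E\phi(\bar\xi)\le\tfrac12E\phi(2\bar\xi')+\tfrac12E\phi(2\bar\xi'')\le\tfrac12E\phi(\rho\xi'/2)+\tfrac12G\le\tfrac14E\phi(\rho\xi)+\tfrac34G.$$
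This is (4). □

## B. PROOF OF THEOREM 5.1

Lists at different coordinates are independent. It is therefore enough to replace $\mathbf a_i$ by $\mathbf b_i$ at a single $i\in I$ while all other lists are fixed.

Let $\Phi(\mu)$ be the vector of values of $F$ with $\mu$ at coordinate $i$, indexed by the choices from the other lists. The map $\Phi$ is linear and sends nonnegative measures to nonnegative vectors. Let $w$ be the concatenation of the vectors $\Phi(\mu)$ for $\mu$ in $\mathbf e_i$. We must show
$$E\|(\Phi(\hat f_i),w)\|\le E\big\|\big(\Phi(g_i),\ \gamma\Phi([W_{i1}]),\dots,\gamma\Phi([W_{iB}]),\ w\big)\big\|.\tag{7}$$

Divide row $i$ into $B$ blocks of $m$ records. Then $\hat f_i=\frac1B\sum_b\mu_b$, where $\mu_b$ is the empirical distribution of block $b$. Let $g^{(1)},\dots,g^{(B)}$ be independent copies of $g_i$. We replace the $\mu_b$ by the $g^{(b)}$ one at a time.

At step $b$, condition on all other variables in the current vector. Let $x$ be that vector with $f$ in place of $\mu_b$. It is nonnegative. For the $j$th record $t_j$ of block $b$, let $A_j$ be $\Phi([t_j])/B$ padded with zeros. The current vector is then $x+\frac1m\sum_j\xi_j$. The vector $x+\rho\xi_1$ has the distribution obtained by putting $g^{(b)}$ in place of $\mu_b$. By Lemma 5.1, the expected norm does not decrease if we make this replacement and append $(24r/B)\Phi([W_{ib}])$.

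After $B$ steps, the first part of the vector is $\frac1B\sum_b\Phi(g^{(b)})$. The $g^{(b)}$ have the same distribution and are independent of the appended parts. By convexity of the norm, replacing their average by a single $g_i$ does not decrease the expectation. Neither does increasing $24r/B$ to $\gamma$. This proves (7). □

## C. PROOF OF LEMMA 6.1

Parts (b) and (c) are trivial for $S=\emptyset$, so let $s=|S|\ge1$.

**Case 1: hypothesis (H).** Each $g_i$ has support $\mathcal T_f$, so (a) is (1).

Let $g'$ be obtained from $g$ by changing the hints on $S$ to $x$. Each change of one hint stays within $\mathbb D_{\rm hint}$ and, by the averaged form of (1), multiplies $F$ by at most $e^\epsilon$. Also $[x_j]\le g'_j/\eta$ for $j\in S$. Hence
$$\begin{aligned}F(g^{i\leftarrow t,\,S\leftarrow x})&\le\eta^{-s}F(g'^{\,i\leftarrow t})\le\eta^{-s}e^\epsilon F(g')\\&\le\eta^{-s}e^{\epsilon(s+1)}F(g)\le\eta^{-s}e^{\epsilon(s+2)}F(g^{i\leftarrow t}).\end{aligned}$$
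Since $s+2\le3s$, this proves (b).

**Case 2: hypothesis (K).** Every population is a limit of full-support populations. By continuity, (1) holds at coordinate $i$ for all $t,t'\in\mathcal T$, provided at most $k$ other records are fixed and the rest are i.i.d. This gives (a).

For (b), let $K=\{j:\rho_j=1\}$ and $K'=(K\setminus S)\cup\{i\}$. Both $K'$ and $K\cup\{i\}$ have at most $k$ elements. For a population $h$, let $H(h)$ be the value of $F$ when the coordinates in $K'$ are fixed as in $g^{i\leftarrow t}$ and the other $n'=n-|K'|$ coordinates equal $h$. Note that $n'\ge s$.

Replace $[Z_j]$ by $f$ for each $j\in K\cap S$ in turn. By (1),
$$H(f)\le e^{\epsilon s}F(g^{i\leftarrow t}).\tag{8}$$

Let $h_a=(1-a)f+\frac as\sum_{j\in S}[x_j]$. Differentiating in each of the $n'$ coordinates and using (1) gives $\frac d{da}H(h_a)\le n'e^\epsilon H(h_a)$. At $a=se^{-\epsilon}/n'$ we therefore have
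$$H(h_a)\le e^sH(f).\tag{9}$$

Now expand $H(h_a)$ by multilinearity. Keep only the terms in which each of the $s$ summands $[x_j]$ is used exactly once. By symmetry of $F$,
$$H(h_a)\ge\frac{n'!}{(n'-s)!}\Big(\frac as\Big)^s(1-a)^{n'-s}\,F(g^{i\leftarrow t,\,S\leftarrow x}).$$
We have $n'!/(n'-s)!\ge(n'!)^{s/n'}\ge(n'/e)^s$. We also have $(1-a)^{n'-s}\ge(1-s/n')^{n'-s}\ge e^{-s}$, with the convention $0^0=1$. The coefficient is thus at least $e^{-(\epsilon+2)s}$. Together with (8) and (9), this proves (b) with $\Lambda=e^{2\epsilon+3}$.

**Part (c), in both cases.** Choose $i\in S$ and apply (b) to $S\setminus\{i\}$. Then apply (a), averaged over $t'\sim g_i$, and use $e^\epsilon\le\Lambda$. □

## D. PROOFS OF THEOREMS 6.1 AND 6.2

Fix an output $\omega$. Write $F=F_\omega$ and $p_\omega=F(f,\dots,f)$. Take $r$ from (2) and let $B=L/m$. Then $\gamma\ge24r/B$, so Theorem 5.1 applies. We use it in two ways.

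- **Choice 1, with $d=0$.** Fix a row $i$ and condition on it. Let $I$ consist of the other coordinates, with empty lists $\mathbf e_j$. Let $\mathbf e_i=(\hat f_i,\gamma_0[Y_{i1}],\dots,\gamma_0[Y_{iL}])$, where $\gamma_0=e^{-\epsilon}/2$.
- **Choice 2, with $d=|\mathcal T|$.** Let $I$ consist of all coordinates, and let every $\mathbf e_j$ be $(\gamma[t])_{t\in\mathcal T}$.

**Step 1.** We show that for both choices
$$E\|F[\mathbf a]\|\le\Big(1+\frac\beta{2n}\Big)p_\omega,\tag{10}$$
where the expectation includes row $i$.

Each list $\mathbf b_j$ begins with a random probability measure of mean $f$, followed by at most $L+d$ weighted point masses. Let $X$ be the entry of $F[\mathbf b]$ that uses the first measure of every list. Independence and multilinearity give $EX=p_\omega$.

Suppose $g$ is admissible. An entry that uses $s$ of the weighted point masses is then at most $2^{-s}X$. For Choice 1 this follows from Lemma 6.1(a) and (b), averaged over $\hat f_i$ where necessary. For Choice 2 it follows from Lemma 6.1(c). Summing $r$th powers and using (2), we get
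$$\|F[\mathbf b]\|\le X\big(1+(L+d)2^{-r}\big)^{n/r}\le Xe^{\beta/(8n)}\le X\Big(1+\frac\beta{4n}\Big).$$
Admissible priors thus contribute at most $(1+\frac\beta{4n})p_\omega$ to $E\|F[\mathbf b]\|$.

Inadmissible priors occur only under (K). Let $K=\{j:\rho_j=1\}$. Apply Lemma 6.1(c) to the admissible prior $(f,\dots,f)$. It shows that an entry using $s$ of the weighted point masses is at most $2^{-s}\Lambda^{|K|+1}p_\omega$. The same summation gives $\|F[\mathbf b]\|\le2\Lambda^{|K|+1}p_\omega$. Moreover,
$$E\big[\Lambda^{|K|}\mathbf 1_{|K|\ge k}\big]\le e^{-k}E(e\Lambda)^{|K|}\le\exp(-k+ne\Lambda E\rho)=e^{-k/2}.$$
Inadmissible priors therefore contribute at most $2\Lambda e^{-k/2}p_\omega$. The lower bound on $k$ in (K) makes this at most $\beta p_\omega/(4n)$. Theorem 5.1 now gives (10).

**Step 2: Theorem 6.1.** Use Choice 1, and write $U^{ij}_\omega=F(\hat f^{i\leftarrow Y_{ij}})$. Then
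$$F[\mathbf a]=(U_\omega,\gamma_0U_\omega^{i1},\dots,\gamma_0U_\omega^{iL}),\qquad P(J_i=j\mid Y,\omega)=\frac{U^{ij}_\omega}{LU_\omega}.$$
We always have $\|F[\mathbf a]\|\ge U_\omega$. If (3) fails in row $i$, then $\|F[\mathbf a]\|\ge2U_\omega$. Since $EU_\omega=p_\omega$, the probability of failure in row $i$ is at most
$$\sum_\omega E\big(\|F_\omega[\mathbf a]\|-U_\omega\big)\le\frac\beta{2n}.$$
A union bound over the rows proves the theorem.

**Step 3: Theorem 6.2.** Under Choice 2, $V_\omega(Y)$ is the largest entry of $F[\mathbf a]$, so it is at most $\|F[\mathbf a]\|$. Sum (10) over $\omega$. □

## E. PROOFS OF LEMMA 7.1 AND THEOREM 3.1

**Proof of Lemma 7.1.** Part (a) follows by taking $R=\emptyset$.

For (b), the term $j=0$ of $Q_\omega(Y)$ equals $e^{-\alpha T}U_\omega(Y)$. For $j\ge1$, let $R'$ attain the minimum for $Y'$ at level $j-1$. Let $R$ be $R'$ together with the cell where the arrays differ. Then $|R|\le|R'|+1\le j$, and
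$$U_\omega(Y\setminus R)=U_\omega(Y'\setminus R)\le U_\omega(Y'\setminus R').$$
So term $j$ for $Y$ is at most $e^{2\alpha}$ times term $j-1$ for $Y'$.

For (c), each cell has posterior probability at most $1/(2T)$ of having been chosen. For $|R|\le T$, a union bound gives
$$U_\omega(Y\setminus R)\ge\Big(1-\frac{|R|}{2T}\Big)U_\omega(Y)\ge e^{-|R|/T}U_\omega(Y)\ge e^{-\alpha|R|}U_\omega(Y).$$
The term $j=T$ therefore equals $U_\omega(Y)$. □

**Proof of Theorem 3.1.** We have $EU_\omega(Y)=F_\omega(f,\dots,f)$. To establish simulation, it thus suffices to show that the expected total variation distance between $\mathfrak M^*(Y)$ and $(U_\omega(Y))_\omega$ is at most $\beta$.

**Part (a).** Put $\alpha=\epsilon'/4$, $b=\beta/2$ and $T=\lceil\alpha^{-1}\ln(1/(\alpha b\delta))\rceil$. Then $T\ge1/\alpha$ and $e^{-\alpha T}\le\alpha b\delta$. Let $L$ be the least $0$-large integer with $L\ge8e^\epsilon T$. It satisfies the stated bound.

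Choose any $\nu$. Let $w_\omega(Y)=Q_\omega(Y)+b\nu_\omega$ and $Z(Y)=\sum_\omega w_\omega(Y)$, so that $b\le Z(Y)\le1+b$. For an event $E$, let $w_E$ be the sum of the weights in $E$. For neighboring arrays, Lemma 7.1(b) gives
$$w_E(Y)\le e^{2\alpha}w_E(Y')+\alpha b\delta,\qquad Z(Y')\le e^{2\alpha}\sum_\omega Q_\omega(Y)+(1+\alpha\delta)b\le e^{2\alpha}Z(Y).$$
Hence $w_E(Y)/Z(Y)\le e^{4\alpha}w_E(Y')/Z(Y')+\delta$, which is the privacy claim.

The output $\omega$ has probability at least $Q_\omega(Y)/(1+b)$. The distance to $U(Y)$ is therefore at most
$$\sum_\omega\Big(U_\omega-\frac{Q_\omega}{1+b}\Big)\le b+\sum_\omega(U_\omega-Q_\omega).$$
By Lemma 7.1(c), the expectation of the last sum is at most the probability that (3) fails. Theorem 6.1 bounds this by $\beta/2$. The total is at most $\beta$.

**Part (b).** Let $L$ be the least $|\mathcal T|$-large integer with $L\ge4\Lambda/\epsilon'$. Suppose $Y'$ is obtained from $Y$ by changing one cell of row $i$ to $t$. Then $\hat f'_i\le\hat f_i+[t]/L$.

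A term of $V_\omega(Y')$ with $i\in S$ is also a term of $V_\omega(Y)$. A term with $i\notin S$ is at most the corresponding term for $Y$, plus $1/(L\gamma)$ times a term for $Y$ with the set $S\cup\{i\}$. Thus
$$V_\omega(Y')\le(1+2\Lambda/L)V_\omega(Y)\le e^{\epsilon'/2}V_\omega(Y).$$
The same holds with $Y$ and $Y'$ exchanged. Normalizing the weights gives pure $\epsilon'$-differential privacy.

Let $Z(Y)=\sum_\omega V_\omega(Y)\ge1$. The output $\omega$ has probability at least $U_\omega(Y)/Z(Y)$. The distance to $U(Y)$ is thus at most $1-1/Z(Y)\le Z(Y)-1$. By Theorem 6.2, its expectation is at most $\beta$.

**Part (c).** Fix one population in $\mathcal F$ and one admissible prior $g$ for it, and set $\nu_\omega=F_\omega(g)$. Lemma 6.1(c) with $S=\{1,\dots,n\}$ gives $F_\omega(x)\le\Lambda^n\nu_\omega$ for every $x$. Hence $U_\omega(Y)\le\Lambda^n\nu_\omega$ for every $Y$.

Use the mechanism of part (a) with this $\nu$ and with $\delta=\Lambda^{-n}$. For neighboring arrays, Lemma 7.1(b) gives
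$$w_\omega(Y)\le e^{2\alpha}Q_\omega(Y')+(1+\alpha)b\nu_\omega\le e^{2\alpha}w_\omega(Y').$$
The mechanism is therefore pure $\epsilon'$-differentially private. Its simulation error is bounded as in part (a). Finally, $\ln\Lambda=O(\log(2u))$. □

## F. PROOF OF THEOREM 8.1

**Step 1: the model.** Put $\tau=\epsilon/50$, $c=2\ln(4/\tau)$, $d=\lceil n^2/\epsilon'\rceil$ and $H=\lfloor e^{n/20}\rfloor$. Choose a prime $q\ge\max\{H,100d\}$.

A *key* is a polynomial over $\mathbb F_q$ of degree at most $d$ whose coefficient of degree $d$ lies in $\{0,\dots,H-1\}$. Call that coefficient its *label*. The domain $\mathcal T$ is the disjoint union of the set of keys and $\mathbb F_q^2$.

For each key $\kappa$, the population $f_\kappa$ draws a record in one of three ways:

- with probability $c/n$, the record is $\kappa$;
- with probability $1/100$, it is uniform on $\mathcal T$;
- otherwise, it is $(y,\kappa(y))$ for a uniform $y\in\mathbb F_q$.

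The task is to output the label of $\kappa$.

**Step 2: the Pufferfish mechanism.** A key is *confirmed* if it occurs in the dataset and at least $n/2$ records lie on its graph. If exactly one key is confirmed, let $\hat\ell$ be its label. Otherwise let $\hat\ell=\bot$. The mechanism outputs $\hat\ell$ with probability $0.96$, outputs $\bot$ with probability $0.02$, and outputs a uniform label with probability $0.02$.

Take any hint prior based on $f_\kappa$, and condition on the value of any one record. The other records are independent. For large $n$, each of them:

- equals $\kappa$ with probability at least $3c/(4n)$;
- lies on the graph of $\kappa$ with probability at least $2/3$;
- lies on the graph of any given other key with probability at most $1/4+1/100+d/q\le1/3$.

To bound the chance that a wrong key is confirmed, take a union bound over its position and condition on its value. At least $n/2-1$ of the unconditioned records must then lie on its graph. By Hoeffding's inequality, the total probability is at most $2ne^{-n/18}\le\tau/H$ for large $n$.

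The key $\kappa$ fails to be confirmed with probability at most $e^{-c/2}+e^{-\Omega(n)}\le\tau/2$. Hence $\hat\ell$ is correct with probability at least $1-\tau$.

The output probabilities therefore lie in the following intervals, whatever value we conditioned on:

- for the correct label, $[0.96(1-\tau)+0.02/H,\ 0.96+0.02/H]$;
- for $\bot$, $[0.02,\ 0.02+\tau]$;
- for each other label, $[0.02/H,\ (0.02+\tau)/H]$.

In each interval the ratio of the endpoints is at most $1+50\tau\le e^\epsilon$. This proves (H). The distribution $f_\kappa^n$ is a mixture of hint priors, so the success probability is at least $0.96(1-\tau)>0.9$.

**Step 3: the lower bound.** Let $\mathfrak A$ be an $(\epsilon',\delta)$-differentially private mechanism on $N$ records that succeeds with probability at least $2/3$. If $N>d$ the claim holds, so assume $N\le d$.

For a label $\ell$, draw $\kappa$ uniformly among the keys with that label, and draw $D\sim f_\kappa^N$. Form $D'$ by replacing every record drawn in the first of the three ways with a fixed tuple. The values of $\kappa$ at any $d$ distinct points are independent and uniform. So the distribution of $D'$ does not depend on $\ell$. We may thus choose $\ell$ with $P(\mathfrak A(D')=\ell)\le1/H$.

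By Markov's inequality, with probability at least $0.9$ the two datasets differ in at most $j=\lfloor10cN/n\rfloor$ records. Applying the privacy inequality $j$ times gives
$$\tfrac23\le0.1+e^{\epsilon'j}(1/H+j\delta)\le0.1+e^{2\epsilon'j}(1/H+\delta/\epsilon').$$
It follows that
$$N\ge\frac{nj}{10c}\ge\frac n{20c\,\epsilon'}\,\ln\frac{\min\{H,\ \epsilon'/\delta\}}4.$$
For large $n$ and $\delta\le\epsilon'/16$, this is the stated bound. □

## G. PROOF OF THEOREM 8.2

**Step 1: the sum.** An odd number of points of the hyperplane $a\cdot t=1$ sum to a point of the same hyperplane. If one summand is an independent draw from $f_a$, the sum has distribution $f_a$.

Such a summand remains after we fix $n-2$ known records and the target record. This gives $0$-Pufferfish privacy. Under a hint prior with the target fixed, some other record is drawn from the component $f_a$ with probability $1-\eta^{n-1}$. Both conditional output distributions are thus at least $(1-\eta^{n-1})f_a$ pointwise. This gives the total variation bound.

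**Step 2: the lower bound.** Let $a\ne0$ be uniform and draw $X_1,\dots,X_N$ from $f_a$. Let $\omega$ be the output of a $(1,\delta)$-differentially private mechanism that succeeds with probability at least $2/3$.

Given the records, $a$ is uniform on the solutions of $a\cdot X_1=\dots=a\cdot X_N=1$. An output outside the span of the records is therefore correct with probability $1/2$. The output $0$ is never correct. So with probability at least $1/3$, the output is a nonzero element of the span. In that case one of the events
$$E_j=\{\omega\in X_j+\operatorname{span}(X_l:l\ne j)\}$$
occurs.

Run the mechanism with a fixed tuple in place of $X_j$. Its output is then independent of $X_j$, given $a$ and the other records. It lands in the set defining $E_j$ with probability at most $2^{N-1}/2^{d-1}$. By privacy, $P(E_j)\le e\,2^{N-d}+\delta$. Hence
$$\tfrac13\le N(e\,2^{N-d}+\delta).$$
If $N\le d/2$ and $d\ge20$, then $Ne\,2^{N-d}\le1/6$, and so $N\ge1/(6\delta)$. □
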